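# The Approximation Threshold of Optimal Refinement in Dynamic Discretization Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dynamic discretization discovery solves continuous-time service network design problems by refining a time discretization until its relaxation becomes exact. Refinement is driven by *too-long paths*, which are chains of consolidations that cannot be carried out on time. The *optimal refinement problem* asks for a smallest arc-based discretization that fixes all too-long paths observed so far. It is known to be NP-hard, and we determine how well it can be approximated. For a list of paths with at most $L$ arcs each, we give a polynomial-time $L$-approximation, even if times are encoded in binary. Using the recent Unique Games Theorem, we show that the factor $L-\varepsilon$ is NP-hard for every fixed $L\ge2$ and $\varepsilon>0$, even on acyclic networks with unit transit times. If paths may be arbitrarily long and revisit arcs, no polynomial-time algorithm achieves the factor $2^{\log^{1-\varepsilon}N}$ on inputs of length $N$, unless NP has quasi-polynomial algorithms.

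**Keywords:** service network design, dynamic discretization discovery, optimal refinement, hardness of approximation

## 1 Introduction

Freight carriers save money by letting shipments share vehicles, which requires the shipments to be in the same place at the same time. The continuous-time service network design problem asks for the cheapest way to arrange this. Its leading exact algorithms follow the dynamic discretization discovery framework of Boland et al. (2017). They solve an integer program over a coarse discretization of time, look for consolidations that are physically impossible, and insert time points that exclude them.

Each time point enlarges the later integer programs, so the choice of points matters. Helber (2026) made this choice very flexible by giving every arc its own discretization. He closed by asking how to find a smallest discretization that excludes all too-long paths from earlier iterations. An answer would let an algorithm discard time points without meeting an old solution again.

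Wüllner and Helber (2026) proved that this optimal refinement problem is NP-hard. Helber et al. (2026) solved it by exact methods and reported smaller models and shorter running times for the overall algorithm. To our knowledge, no approximation guarantee and no hardness of approximation were known. We determine how close an efficient refinement rule can come to the optimum:

- We give a deterministic $L$-approximation for paths with at most $L$ arcs (Theorem 1). It runs in polynomial time for listed paths and polynomially bounded weights on the time points. It can also fix all minimal too-long paths of at most $L$ arcs in given solutions without enumerating them. Its running time is then polynomial in the input length, $L$, and the optimal value.

- We prove that the factor $L-\varepsilon$ is NP-hard for every fixed $L\ge2$ and $\varepsilon>0$ (Theorem 2). This is our main result. The proof uses the Unique Games Theorem (OpenAI 2026). A reader who prefers not to rely on that preprint may read the result as conditional on the Unique Games Conjecture.

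- On the same basis, we show that the fewest time points giving a tight lower bound cannot be approximated within any constant for service network design with restricted routes, unless P = NP (Corollary 1).

- For paths of unbounded length that may revisit arcs, we exclude the factor $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial algorithms (Theorem 3). This proof does not use unique games.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 the matching lower bound, and Section 6 the bound for long paths. Section 7 lists open questions.

## 2 Related Work

Boland et al. (2017) refine a discretization by correcting underestimated travel times. Marshall et al. (2021) work with time intervals and refine so that an impossible set of consolidations cannot return. Van Dyk and Koenemann (2024) allow certain groups of arcs to have separate discretizations, and Helber (2026) allows this for all arcs. Shu et al. (2025) introduce too-long paths and treat them greedily. They also exclude impossible consolidations on a single arc by hitting intervals optimally, which corresponds to $L=1$. Wüllner and Helber (2026) pose the optimal refinement problem and prove NP-hardness. Helber et al. (2026) represent exponentially many too-long paths in pseudo-polynomial space and build exact methods on this representation. They also report that a 2026 revision of Shu et al. (2025) contains a matheuristic for the problem.

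The closest problem outside transportation is stabbing boxes with axis-parallel hyperplanes. Gaur et al. (2002) give a 2-approximation in the plane by linear programming, and Ben-David et al. (2012) prove a matching integrality gap. Elbassioni et al. (2026) show that the factor $d-\varepsilon$ is NP-hard in dimension $d$. A too-long path imposes a whole family of stabbing constraints, one for every way of spreading a rounding error over its arcs. These constraints cannot be selected individually. Algorithmic ideas therefore carry over to our problem, but the lower bounds do not apply directly.

Our algorithm combines the reweighting method of Brönnimann and Goodrich (1995) with the shifted rounding used for stabbing (see Elbassioni and Ray 2021). Our hardness proof converts a gap instance into a reduction from unique games. That step follows Khot and Regev (2008) and Kumar et al. (2011) and uses a theorem of Mossel (2010). The main new ingredient is the gap instance. Its analysis applies Ramsey's theorem to random variables, as Trotter and Winkler (1998) do, together with a finite form of the stability of Hilbert space (Krivine and Maurey 1981).

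## 3 Problem Description

We write $[n]=\{1,\dots,n\}$. Intervals of times or indices contain only integers.

An instance of service network design with restricted routes (SND-RR) has a network with arc set $\mathcal A$ and a set of commodities. Arc $a$ has an integer transit time $\tau_a\ge1$, a vehicle capacity, and a cost per vehicle. Each commodity has a quantity, flow costs, and a subnetwork. It must follow one path in this subnetwork from its source to its destination, between an integer release time and an integer deadline in $[0,H]$. Commodities dispatched on an arc at the same time are *consolidated* and share vehicles. The *dispatch window* of a commodity on an arc consists of the times at which it can enter that arc on some timely route.

A *discretization* $\mathcal T$ selects a set $\mathcal T_a\subseteq[H]$ of time points for every arc. We also regard it as a subset of $\mathcal A\times[H]$. It partitions $[0,H]$ into intervals that start at $0$ and at the points of $\mathcal T_a$. Put
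$$\lfloor t\rfloor_a=\max\{t'\in\mathcal T_a\cup\{0\}\mid t'\le t\}.$$

We use the arc-based relaxation in the simplified form of Helber et al. (2026). On each arc of its path, a commodity selects an interval that meets its dispatch window. If it selects $I$ on arc $a$ and $I'$ on the next arc, then $\min I+\tau_a\le\max I'$ must hold. Commodities in the same interval of an arc are consolidated. We call $\mathcal T$ *tight* if this relaxation has the same optimal value as SND-RR.

The *dispatch-node graph* of a relaxation solution has a node $(k,v)$ for each commodity $k$ and each node $v$ on its path. It has an arc from $(k,v)$ to $(k',v')$ whenever $k$ and $k'$ travel together on $(v,v')$, where $k=k'$ is allowed. Let $\bar t(k,v)$ be the latest time at which $k$ can be at $v$ and still meet its deadline.

Consider a walk in this graph that starts at the source of a commodity with release time $r$, follows the network arcs $a_1,\dots,a_n$, and ends at a node with $\bar t=\ell$. It is a *too-long path* if $r+\sum_m\tau_{a_m}>\ell$. It is *minimal* if no proper prefix is too long (Shu et al. 2025). We record it as $p=(r;a_1,\dots,a_n;\ell)$. We assume that its true dispatch times $r+\sum_{j<m}\tau_{a_j}$ are at most $H$, as they are for minimal paths.

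**Definition 1** (Fixing a path; Wüllner and Helber 2026, Helber et al. 2026). *The relaxed arrival times of $p$ under $\mathcal T$ are*
$$s_0=r,\qquad s_m=\lfloor s_{m-1}\rfloor_{a_m}+\tau_{a_m}\quad(m\in[n]).$$
*The discretization fixes $p$ if $s_n>\ell$.*

A fixed path cannot occur in a relaxation solution. By monotonicity of rounding, $\mathcal T$ fixes $p$ exactly if there are $t_m\in\mathcal T_{a_m}\cup\{0\}$ with
$$t_1\le r,\qquad t_{m+1}\le t_m+\tau_{a_m}\quad(m<n),\qquad t_n+\tau_{a_n}>\ell.\tag{1}$$

**Definition 2** (Optimal refinement). *An instance of $\mathrm{ORP}_L$ consists of too-long paths with at most $L$ arcs each and positive integer weights $w(a,t)$. The task is to fix all paths with a discretization of minimum weight $w(\mathcal T)=\sum_{(a,t)\in\mathcal T}w(a,t)$. The minimum is denoted by $\mathrm{OPT}$.*

Times are encoded in binary, and each function $w(a,\cdot)$ is given by its constant pieces. Unit weights count time points. To count the vehicle and transport variables that a point creates, let $w(a,t)$ be one plus the number of commodities whose dispatch window on $a$ contains both $t-1$ and $t$.

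In the *listed* form of the problem, the paths are given explicitly. In the *implicit* form, we are given dispatch-node graphs and must fix all their minimal too-long paths with at most $L$ arcs.

### 3.1 Running Example

Let $a$ and $b$ be consecutive arcs with unit transit times, and let $p_j=(j;a,b;2)$ for $j\in[3]$. Suppose the paths appear in the order $p_3,p_2,p_1$, and each is fixed by inserting its true dispatch times. Each new path is still unfixed when it appears, so six points are inserted. The two points $\mathcal T_a=\{1\}$ and $\mathcal T_b=\{2\}$ would have fixed all three paths.

## 4 An Approximation Algorithm

### 4.1 Idea: Learning Where Time Points Are Needed

An unfixed path tells us something about every feasible discretization.

**Lemma 1.** *Suppose $\mathcal T$ does not fix $p$, and let $s_0,\dots,s_n$ be the relaxed arrival times. Then every discretization that fixes $p$ contains an element of*
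$$U(p,\mathcal T)=\{(a_m,t)\mid m\in[n],\ \lfloor s_{m-1}\rfloor_{a_m}<t\le s_{m-1}\}.$$

*Proof.* Let $\mathcal T^*$ avoid this set and have relaxed arrival times $s^*_m$. If $s^*_{m-1}\le s_{m-1}$, then $\mathcal T^*$ rounds $s^*_{m-1}$ down to at most $\lfloor s_{m-1}\rfloor_{a_m}$, so $s^*_m\le s_m$. By induction, $s_n^*\le s_n\le\ell$. □

In the running example, $\mathcal T_a=\{3\}$ and $\mathcal T_b=\{4\}$ give $U(p_2,\mathcal T)=\{(a,1),(a,2),(b,1)\}$.

Call a set of consecutive times on one arc a *run*. The set $U(p,\mathcal T)$ is a union of at most $L$ runs, none of which meets $\mathcal T$. Our algorithm keeps a score for each possible time point and places points so that every run with a high total score is hit. Whenever a path remains unfixed, it raises the scores on $U(p,\mathcal T)$.

### 4.2 Placing Time Points and Finding Unfixed Paths

**Lemma 2.** *Given a piecewise constant function $x\colon\mathcal A\times[H]\to\mathbb Q_{\ge0}$, we can compute a discretization of weight at most $L\sum_ew(e)x(e)$ that meets every run of $x$-mass at least $1/L$. The running time is polynomial in the input length and this weight bound.*

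*Proof.* Put $X_a(t)=L\sum_{t'\le t}x(a,t')$. For a real $\theta$ with $0\le\theta<1$, select $(a,t)$ once for each integer $i$ with
$$X_a(t-1)<\theta+i\le X_a(t).$$
A run of mass at least $1/L$ corresponds to a half-open real interval of length at least one, so it contains a selected point.

For uniform $\theta$, the expected selected weight, counted with multiplicity, is $L\sum_ew(e)x(e)$. This weight is a step function of $\theta$. It changes only at the fractional parts of the values of $X_a$ at the ends of the pieces of $w(a,\cdot)$. We can therefore find a minimizing $\theta$, and then locate the selected points by binary search. □

**Lemma 3.** *In both forms of $\mathrm{ORP}_L$, we can find a path that $\mathcal T$ does not fix, or decide that none exists, in time polynomial in the input length, $L$, and $|\mathcal T|$.*

*Proof.* The listed form is immediate. In the implicit form, call a walk from a commodity's source *admissible* if its relaxed arrival time at each node $u$ on it is at most $\bar t(u)$.

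An unfixed minimal too-long path is admissible, because relaxed times never exceed true times. Conversely, the shortest too-long prefix of an admissible too-long walk is minimal and unfixed. It thus suffices to search for an admissible too-long walk with at most $L$ arcs.

Let $M_m(u,s)$ be the largest true arrival time of an admissible walk with $m$ arcs that reaches $u$ at relaxed time $s$. Each such $s$ is a release time or has the form $t+\tau_a$ with $t\in\mathcal T_a\cup\{0\}$, so there are polynomially many states. The admissible extensions of a walk depend only on $(u,s)$. Hence dynamic programming computes $M_0,\dots,M_L$, and we test whether $M_m(u,s)>\bar t(u)$ for some state. □

### 4.3 Refinement Algorithm

Let $\Phi_0=\sum_ew(e)$, where $e$ ranges over $\mathcal A\times[H]$.

**Algorithm 1** (Refinement by reweighting). If the empty discretization fixes all paths, return it. Otherwise, do the following for $\kappa=1,2,\dots$

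1. Set $\delta=1/(L\kappa+1)$ and $y(e)=1$ for all $e$.
2. Repeat $8\kappa\delta^{-2}\lceil\log_2\Phi_0\rceil+1$ times:
   - Set $\Phi=\sum_ew(e)y(e)$ and $x=(1+\delta)\kappa y/\Phi$.
   - Obtain $\mathcal T$ from $x$ by Lemma 2. If it fixes all paths, return it.
   - Otherwise take an unfixed path $p$, and multiply $y(e)$ by $1+\delta/w(e)$ for all $e\in U(p,\mathcal T)$.

**Theorem 1.** *For both forms of $\mathrm{ORP}_L$, Algorithm 1 returns a discretization that fixes all paths and has weight at most $L\cdot\mathrm{OPT}$. Its running time is polynomial in the input length, $L$, and $\mathrm{OPT}$. In particular, it is a polynomial-time algorithm for listed paths and polynomially bounded weights.*

*Proof.* A discretization built for the value $\kappa$ has integer weight at most $L(1+\delta)\kappa<L\kappa+1$, and hence at most $L\kappa$. It suffices to show that the algorithm stops if it reaches $\kappa=\mathrm{OPT}$.

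Consider an unsuccessful repetition and write $U=U(p,\mathcal T)$. Each of its runs has $x$-mass below $1/L$, so $x(U)<1$. The update raises $\Phi$ by
$$\delta\,y(U)<\frac{\delta\,\Phi}{(1+\delta)\kappa}.$$
After $j$ unsuccessful repetitions we therefore have
$$\kappa\ln\Phi\le\kappa\ln\Phi_0+\frac{j\delta}{1+\delta}.$$

Let $\mathcal T^*$ be optimal and put $\Psi=\sum_{e\in\mathcal T^*}w(e)\ln y(e)$. By Lemma 1, every update affects some $e\in\mathcal T^*$. It thus raises $\Psi$ by at least $w(e)\ln(1+\delta/w(e))\ge\ln(1+\delta)$. Since $y(e)\le\Phi$, we also have $\Psi\le\kappa\ln\Phi$. Consequently,
$$j\left(\ln(1+\delta)-\frac{\delta}{1+\delta}\right)\le\kappa\ln\Phi_0.$$
The term in parentheses is at least $\delta^2/8$ for $0<\delta\le1$. So one of the allotted repetitions succeeds.

We store $y$ by its constant pieces. Each update adds at most $2L$ breakpoints to those of $w$, and the bit lengths grow polynomially. Lemmas 2 and 3 now give the running time. For listed paths, we take $L$ to be the length of the longest one. Inserting all true dispatch times is feasible, so $\mathrm{OPT}$ is at most the largest weight times the total length of the paths. □

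## 5 A Matching Lower Bound

**Theorem 2.** *Fix $L\ge2$ and $0<\varepsilon<1$. Given the Unique Games Theorem, it is NP-hard to approximate the listed form of $\mathrm{ORP}_L$ within $L-\varepsilon$. This holds with unit weights, unit transit times, an acyclic network without parallel arcs, and a horizon that depends only on $L$ and $\varepsilon$.*

### 5.1 Idea: Clocks That Cannot Be Synchronized

We give each arc a private clock, which is a set of times called ticks. Each path uses $L$ arcs whose clocks run side by side for $Q$ ticks. If these arcs agree on a phase, a time point at every $Q$-th tick fixes the path. Without such agreement the $L$ rounding errors add up, and points are needed about every $Q/L$ ticks.

The difficulty is that all arcs share one time axis. They might synchronize through a convention, such as preferring round numbers. We show that on a long enough horizon every convention fails, even a randomized one. A unique game then makes it hard to decide whether phases can be agreed on.

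We work with an intermediate problem in which the arcs need not form a network.

**Definition 3** (Layered instance). *A layered instance has disjoint arc sets $A_1,\dots,A_L$, positive integer weights $w_a$, a horizon $h$, and a list of demands. A demand consists of arcs $a_m\in A_m$ for $m\in[L]$ and a nonempty window $[d,r]\subseteq[h]$. Sets $B_a\subseteq[h]$ satisfy the demand if there are $t_m\in B_{a_m}$ with*
$$r\ge t_1\ge t_2\ge\dots\ge t_L\ge d.\tag{2}$$
*A family $B=(B_a)_a$ is feasible if it satisfies all demands. Its cost is $\sum_aw_a|B_a|$, and its average size is its cost divided by $\sum_aw_a$.*

Suppose the arcs lie in a network with unit transit times, and the arcs of every demand are consecutive. Identify $t\in B_a$ for $a\in A_m$ with the time point $t+m-1$. Then (2) is exactly condition (1) for the too-long path
$$(r;a_1,\dots,a_L;d+L-1).\tag{3}$$
Time points that correspond to no $t\in[h]$ are useless. Such a layered instance is therefore an instance of $\mathrm{ORP}_L$ with $H=h+L$ and the same optimal value.

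### 5.2 The Clock Instance

The following lemma is the reason that synchronization fails. It says that random labels attached to sets cannot always detect how the sets interleave.

**Lemma 4.** *For all positive integers $L,C$, every finite set $\Gamma$, and every $\delta>0$, there is an $h$ with the following property. Let $Y_{m,S}$ be jointly distributed random variables with values in $\Gamma$, indexed by $m\in[L]$ and the $C$-element sets $S\subseteq[h]$. Then there is a set $Z\subseteq[h]$ of size $LC$ such that, for each $\gamma\in\Gamma^L$, the probability*
$$\Pr[Y_{m,S_m}=\gamma_m\text{ for all }m]$$
*varies by at most $\delta$ over all ordered partitions $(S_1,\dots,S_L)$ of $Z$ into sets of size $C$.*

*Proof.* Put $n=LC$ and $\delta'=\delta/(2n^2)$. Choose $M\ge2$ so large that
$$\Delta:=\sum_{1\le i<j\le M}\frac1{j-i}=M\sum_{i=2}^M\frac1i\ \ge\ \frac{\pi M}{\delta'}.$$
An ordered partition of an $n$-element set $Z$ is described by a word $\sigma\in[L]^n$ in which each letter occurs $C$ times. Its $k$-th letter names the part containing the $k$-th smallest element. Write $P(Z,\sigma,\gamma)$ for the probability in the statement.

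Color each $Z$ by the table of the numbers $\lfloor P(Z,\sigma,\gamma)/\delta'\rfloor$ for all $\sigma$ and $\gamma$. The number of colors is bounded independently of $h$ and of the random variables. For large $h$, Ramsey's theorem gives a set $X$ of size $n-2+2M$ whose $n$-element subsets all have the same color. For fixed $\sigma$ and $\gamma$, the value $P(Z,\sigma,\gamma)$ thus varies by at most $\delta'$ over $Z\subseteq X$.

Let $\sigma'$ arise from $\sigma$ by exchanging distinct adjacent letters $\sigma_k=m$ and $\sigma_{k+1}=m'$. Distribute the first $k-1$ and the last $n-k-1$ elements of $X$ according to the other letters of $\sigma$. Name the remaining elements
$$u_1<u_1'<u_2<u_2'<\dots<u_M<u_M'.$$
Complete the parts by putting $u_i$ into $S_m$ and $u'_j$ into $S_{m'}$. The resulting word is $\sigma$ if $i<j$ and $\sigma'$ if $i>j$.

Fix $\gamma$. The indicator of the event in the statement is a product $\xi_i\xi'_j$, where $\xi_i$ is the indicator for part $m$ and $\xi'_j$ is the indicator for all other parts. Hilbert's inequality (Hardy et al. 1952) states that
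$$\Big|\sum_{i\ne j}\frac{\xi_i\xi'_j}{j-i}\Big|\le\pi\|\xi\|_2\|\xi'\|_2$$
for all real vectors. Here the right side is at most $\pi M$. Take expectations and divide by $\Delta$. It follows that a weighted average of values $P(\cdot,\sigma,\gamma)$ differs from a weighted average of values $P(\cdot,\sigma',\gamma)$ by at most $\delta'$.

Hence $|P(Z,\sigma,\gamma)-P(Z,\sigma',\gamma)|\le3\delta'$ for any fixed $n$-element set $Z\subseteq X$. Any two words are connected by at most $n^2/2$ adjacent exchanges, which proves the lemma. □

We now define the *clock instance* for parameters $Q$ and $h$. Put $C=Q^2$. Layer $m$ has an arc $(m,S)$ for every set $S=\{S(1)<\dots<S(C)\}\subseteq[h]$. Take any such sets $S_1,\dots,S_L$ and any *offsets* $o_1,\dots,o_L\in[0,C-Q]$ with
$$S_1(o_1+i)\ge S_2(o_2+i)\ge\dots\ge S_L(o_L+i)\qquad\text{for all }i\in[Q].\tag{4}$$
For each such choice there is a demand with arcs $(m,S_m)$ and window $[S_L(o_L+1),\,S_1(o_1+Q)]$.

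For an arc $a=(m,S)$ and a *phase* $\varphi\in\mathbb Z_Q$, let
$$B(a,\varphi)=\{S(j)\mid j\equiv\varphi \bmod Q\}.$$
This set has $Q$ elements. By (4), the instance has the following property.

> **(P)** A demand with arcs $a_m$ and offsets $o_m$ is satisfied by the sets $B(a_m,o_m+i)$, for every $i\in\mathbb Z_Q$.

Satisfying all demands at once requires sets that are almost $L$ times larger.

**Proposition 1.** *For all $L\ge2$ and $0<\varepsilon<1$, there are $Q$, $h$, and weights such that every feasible family for the clock instance has average size at least $(1-\varepsilon)^3LQ$.*

*Proof.* Let $J=[Q,C-Q]$, so that $|J|=(Q-1)^2$. The *pattern* of an arc $(m,S)$ under a family $B$ is the set of $j\in J$ for which $B_{(m,S)}$ meets $[S(j),S(j+1))$. Its size is at most $|B_{(m,S)}|$.

For a tuple $\gamma$ of $L$ patterns, let $g_m$ be the largest number of consecutive indices in $J\setminus\gamma_m$. Call $\gamma$ *sparse* if all $g_m\ge1$ and $\sum_m(g_m-1)\ge Q-1$.

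*Step 1: Tuples that are not sparse are large.* If some $g_m=0$, then $|\gamma_m|=(Q-1)^2$. Otherwise a tuple that is not sparse has $\sum_m(g_m+1)\le Q+2L$. We always have $(|\gamma_m|+1)(g_m+1)\ge|J|$. The inequality of arithmetic and harmonic means then gives
$$\sum_m|\gamma_m|\ge\frac{L^2(Q-1)^2}{Q+2L}-L.$$
Fix $Q$ so large that $\sum_m|\gamma_m|\ge(1-\varepsilon)L^2Q$ in both cases.

*Step 2: Each sparse tuple is excluded by some interleaving.* Let $\gamma$ be sparse and let $Z\subseteq[h]$ have size $LC$. We construct a partition of $Z$ on which no feasible family has the patterns $\gamma$.

Choose integers $1\le g'_m\le g_m$ with $\sum_m(g'_m-1)=Q-1$. Choose $j_m$ with $[j_m,j_m+g'_m)\subseteq J\setminus\gamma_m$. Define
$$\lambda_0=Q,\qquad\lambda_m=\lambda_{m-1}-g'_m+1,\qquad o_m=j_m-\lambda_m.$$
Then $Q=\lambda_0\ge\dots\ge\lambda_L=1$ and $0\le o_m\le C-Q-1$.

Sort the pairs $(m,j)\in[L]\times[C]$ by increasing $j-o_m$, breaking ties by decreasing $m$. Assign the elements of $Z$ to the pairs in this order, and let $S_m(j)$ be the element assigned to $(m,j)$. Abbreviate $S_m\langle i\rangle=S_m(o_m+i)$. Condition (4) holds, so the arcs $(m,S_m)$ form a demand with window $[S_L\langle1\rangle,S_1\langle Q\rangle]$.

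Suppose a family has the patterns $\gamma$ on these arcs. Then $B_{(m,S_m)}$ has no point in
$$\big[S_m\langle\lambda_m\rangle,\ S_m\langle\lambda_{m-1}+1\rangle\big).$$
Suppose also that $t_1,\dots,t_L$ satisfy (2). Since $t_1<S_1\langle Q+1\rangle$, we get $t_1<S_1\langle\lambda_1\rangle$. Inductively,
$$t_m\le t_{m-1}<S_{m-1}\langle\lambda_{m-1}\rangle<S_m\langle\lambda_{m-1}+1\rangle,$$
and so $t_m<S_m\langle\lambda_m\rangle$. For $m=L$ this reads $t_L<S_L\langle1\rangle$, contradicting (2).

*Step 3: Every random feasible family is large on some arc.* Choose $h$ by Lemma 4, with $\Gamma$ the set of patterns and $\delta=\varepsilon2^{-L|J|}$. Let $B$ be drawn from any distribution on feasible families. Apply the lemma to its patterns, and fix a partition $(S_1,\dots,S_L)$ of the resulting set $Z$.

By Step 2, each sparse tuple has probability zero on some partition of $Z$. It thus has probability at most $\delta$ on the fixed partition. The patterns on the fixed partition are therefore sparse with probability at most $\varepsilon$. By Step 1, one of its $L$ arcs satisfies
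$$\mathbb E|B_a|\ge(1-\varepsilon)^2LQ.$$

*Step 4: Weights.* There are finitely many arcs and feasible families. By the minimax theorem, Step 3 yields a distribution on the arcs under which every feasible family has mean size at least $(1-\varepsilon)^2LQ$. Approximate it closely enough by a rational distribution with full support, and clear denominators. □

### 5.3 From the Clock Instance to Hardness

A *unique game* consists of a bipartite multigraph with sides $U$ and $V$, and a permutation $\sigma_f$ of $[R]$ for every edge $f$. A labeling $\Lambda\colon U\cup V\to[R]$ satisfies $f=uv$ if $\Lambda(u)=\sigma_f(\Lambda(v))$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

**Unique Games Theorem** (conjectured by Khot 2002; OpenAI 2026). *For every $0<\zeta<1/2$ there is an $R$ such that it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\zeta$.*

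Appendix B derives the following standard variant.

**Lemma 5.** *For every $0<\zeta<1/2$, it is NP-hard to distinguish the following cases, for unique games with constant $R$ in which each side is regular of constant degree.*

- *Yes: some labeling satisfies all edges at a set $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$.*
- *No: the value is at most $\zeta$.*

For a function $G$ on a product probability space, the *influence* $\mathrm{Inf}_j(G)$ is the expected variance of $G$ in coordinate $j$ when the other coordinates are held fixed.

Let $\Omega$ be finite and let $\nu$ be a distribution on $\Omega^L$. Split $[L]$ into two nonempty parts, and let each tuple in the support of $\nu$ join its two restrictions by an edge. We call $\nu$ *connected* if this bipartite graph is connected for every split.

**Lemma 6** (Mossel 2010, Theorem 1.14 and Lemma 2.9). *For every connected $\nu$ and $\alpha>0$, there is a $\beta>0$ such that the following holds for all $R$. Let $(z^1,\dots,z^L)\in(\Omega^R)^L$ have $R$ independent coordinates with distribution $\nu$. If each $G_m\colon\Omega^R\to\mathbb R$ satisfies $0\le G_m\le1$, has mean at least $\alpha$, and has all influences at most $\beta$ under the law of $z^m$, then $\mathbb E\prod_mG_m(z^m)>0$.*

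**Proposition 2.** *Fix a weighted clock instance in which every feasible family has average size at least $\rho$, and a small rational $\eta>0$. For a suitable $\zeta$, the games of Lemma 5 can be mapped in polynomial time to layered instances with horizon $h$ such that:*

- *in the yes case, some feasible family has average size at most $Q+3\eta h$;*
- *in the no case, every feasible family has average size at least $(1-\eta)^2\rho$.*

*The weights and the number of demands containing any one arc are bounded by constants.*

*Proof.* Let $A$ be the set of clock arcs and let $\Omega=\mathbb Z_Q\cup\{*\}$. To *erase* a vector is to replace each entry by $*$ independently with probability $\eta$. Let $\mu$ be the law of a uniform element of $\mathbb Z_Q$ after erasing once, and $\mu'$ its law after erasing twice. Thus $\mu'(*)\le2\eta$.

For a clock demand $p$ with offsets $o_m$, let $\nu_p$ be the law of $(o_1+i,\dots,o_L+i)$ after erasing once, where $i\in\mathbb Z_Q$ is uniform. All its marginals equal $\mu$. Its support is closed under replacing entries by $*$, so it is connected.

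Choose $\beta$ by Lemma 6 for $\alpha=\eta2^{-h}$ and all the finitely many $\nu_p$. Put
$$K=\frac{2|A|2^h}{\eta\beta},\qquad\zeta=\min\Big\{\eta,\frac{\eta\beta}{2K}\Big\}.$$
These constants do not depend on $R$.

*Construction.* For $v\in V$, $a\in A$, and $x\in\Omega^R$, create an arc $(v,a,x)$ in the layer of $a$. Give it an integer weight proportional to $w_a\prod_j\mu'(x_j)$. Write $x\circ\sigma$ for the vector with entries $x_{\sigma(j)}$.

Create a demand for every choice of

- a clock demand $p$ with arcs $a_1,\dots,a_L$,
- a vertex $u\in U$ and edges $f_m=uv_m$ for $m\in[L]$, not necessarily distinct, and
- vectors $x^1,\dots,x^L\in\Omega^R$ such that $(x^1_j,\dots,x^L_j)$ is in the support of $\nu_p$ for every $j$.

This demand has the arcs $(v_m,a_m,x^m\circ\sigma_{f_m})$ and the window of $p$. Since $R$ and the degrees are constant, the size bounds in the statement hold.

*Yes case.* Give the arc $(v,a,x)$ the set $B(a,x_{\Lambda(v)})$ if $v\in V'$ and $x_{\Lambda(v)}\ne*$. Give it $[h]$ otherwise. The average size is at most $Q+(\zeta+2\eta)h$.

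In any demand, $v_m\in V'$ implies $(x^m\circ\sigma_{f_m})_{\Lambda(v_m)}=x^m_{\Lambda(u)}$. There is a single $i$ with $x^m_{\Lambda(u)}\in\{o_m+i,*\}$ for all $m$. The set on the $m$-th arc therefore contains $B(a_m,o_m+i)$, and (P) shows that the demand is satisfied.

*No case.* Let $B$ be feasible. For $Y\subseteq[h]$, let $F_{v,a,Y}(x)$ be the indicator of $B_{(v,a,x)}=Y$. Let $G_{v,a,Y}(z)$ be its expectation when $x$ is obtained by erasing $z$. For $u\in U$, define $G_{u,a,Y}(z)$ as the average of $G_{v,a,Y}(z\circ\sigma_f)$ over the edges $f=uv$. We use the product measure of $\mu'$ for the functions $F$ and that of $\mu$ for the functions $G$.

We first bound the influences. In one coordinate, the operator taking $F$ to $G$ preserves means. Since $\mu'\ge(1-\eta)\mu$, it also satisfies
$$\mathrm{Var}_\mu G=(1-\eta)^2\,\mathrm{Var}_\mu F\le(1-\eta)\,\mathrm{Var}_{\mu'}F.$$
In $R$ coordinates, it therefore maps the Efron–Stein component $F_I$ to $G_I$ for each $I\subseteq[R]$, with $\|G_I\|_2^2\le(1-\eta)^{|I|}\|F_I\|_2^2$. Hence
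$$\sum_j\mathrm{Inf}_j(G_{v,a,Y})=\sum_I|I|\,\|G_I\|_2^2\le\max_{k\ge0}k(1-\eta)^k\le1/\eta.$$
Let the *list* of $v$ consist of all coordinates with influence at least $\beta/2$ on some $G_{v,a,Y}$. It has at most $K$ elements.

Call $u$ *exceptional* if $\mathrm{Inf}_j(G_{u,a,Y})>\beta$ for some $j,a,Y$, and label it with such a $j$. Influences are convex in the function and at most one. So for at least a fraction $\beta/2$ of the edges $f=uv$, the list of $v$ contains $\sigma_f^{-1}(j)$. Label each $v$ with a random element of its list, or arbitrarily if the list is empty. In expectation, this satisfies at least a fraction $\beta/(2K)$ of the edges at each exceptional vertex. The fraction of exceptional vertices is thus at most $2K\zeta/\beta\le\eta$.

Now let $u$ be a vertex that is not exceptional. For each $a$, the means $\mathbb EG_{u,a,Y}$ sum to one over $Y$. Those that are at least $\alpha$ sum to at least $1-\eta$. Let $Y_a$ be a smallest set whose mean is at least $\alpha$.

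We claim that $(Y_a)_a$ is feasible for the clock instance. For a clock demand $p$, Lemma 6 gives
$$\mathbb E\prod_mG_{u,a_m,Y_{a_m}}(z^m)>0$$
under $\nu_p$. Expanding the definitions yields edges $f_m=uv_m$ and vectors $x^m$ such that $B$ assigns $Y_{a_m}$ to $(v_m,a_m,x^m\circ\sigma_{f_m})$ for every $m$. The vectors arise by erasing from the support of $\nu_p$, so these arcs form one of our demands. Since $B$ satisfies it, the sets $Y_{a_m}$ satisfy $p$. This proves the claim, and therefore
$$\sum_aw_a\sum_Y|Y|\,\mathbb EG_{u,a,Y}\ \ge\ (1-\eta)\sum_aw_a|Y_a|\ \ge\ (1-\eta)\rho\sum_aw_a.$$
Both sides of the game are regular. The mean of the left side over all $u$ is thus $\sum_aw_a$ times the average size of $B$. This average size is at least $(1-\eta)^2\rho$. □

### 5.4 Building the Network

Every layered instance can be drawn on $L+1$ nodes with weighted parallel arcs. Subdividing these arcs would double the path length. We instead replicate the nodes, which removes the weights as well.

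**Proposition 3.** *Fix $L,h,D$, and $\eta>0$. Consider a layered instance with horizon $h$, polynomially bounded weights, optimal cost $z\ge1$, and at most $D$ demands containing each arc. In polynomial time we can construct an integer $q$ and an instance of $\mathrm{ORP}_L$ with*
$$(1-\eta)q^3z\le\mathrm{OPT}\le q^3z.$$
*It has unit weights, unit transit times, horizon $h+L$, and an acyclic network without parallel arcs.*

*Proof.* Put $\omega=\sum_aw_a$ and $K=(h+1)^D$. Choose a prime $q\ge\max\{\omega,(\omega^2hK^2/\eta)^2\}$ of polynomial size. Assign disjoint sets $F_a\subseteq\mathbb F_q$ with $|F_a|=w_a$ to the arcs.

The nodes are the pairs $(m,y)$ with $m\in[0,L]$ and $y\in\mathbb F_q^2$. For $a\in A_m$, create a *copy* of $a$ from $(m-1,y)$ to $(m,y')$ whenever
$$y_1y'_1+y_2+y'_2\in F_a.$$
Arc $a$ has $w_aq^3$ copies, and no two arcs are parallel. Every network path whose arcs are copies of the arcs of a demand becomes a demand with the same window. We translate these demands by (3). Giving each copy the set of its original shows that $\mathrm{OPT}\le q^3z$.

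For the lower bound we need a mixing property. For $c\in\mathbb F_q$, the equation $y_1y'_1+y_2+y'_2=c$ defines a $q$-regular bipartite graph. Two distinct vertices on one side have one common neighbor if their first coordinates differ, and none otherwise. So the product of its biadjacency matrix with its transpose has the simple eigenvalue $q^2$, and its other eigenvalues are $q$ and $0$. The second singular value is thus $\sqrt q$. By the expander mixing lemma, for all $X,X'\subseteq\mathbb F_q^2$,
$$\Big|\Pr[\text{a uniform copy of }a\text{ leads from }X\text{ to }X']-\frac{|X||X'|}{q^4}\Big|\le q^{-1/2}.\tag{5}$$

Take a feasible family $B'$ on the copies, and an original demand $p$ with arcs $a_m$ and window $[d,r]$. Write $\lfloor t\rfloor_Y$ for the largest element of $Y\cup\{0\}$ not exceeding $t$. Along any network path of copies of $a_1,\dots,a_m$, start with $r$ and round down successively in the sets of $B'$. Let $s_m(y,p)\in[0,h]$ be the smallest result over all such paths ending at $(m,y)$. Such paths exist by regularity.

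We have $s_0(y,p)=r$ and $s_L(y,p)\ge d$. Moreover, if a copy of $a\in A_m$ leads from $y$ to $y'$ and carries the set $Y$, then
$$\lfloor s_{m-1}(y,p)\rfloor_Y\ge s_m(y',p)\qquad\text{for all demands }p\text{ containing }a.\tag{6}$$
For an arbitrary pair $(y,y')$, let $c_a(y,y')$ be the smallest size of a set $Y\subseteq[h]$ satisfying (6). Let it be $\omega h$ if there is no such set. Every sequence $y^0,\dots,y^L\in\mathbb F_q^2$ then satisfies
$$\sum_{m}\sum_{a\in A_m}w_a\,c_a(y^{m-1},y^m)\ge z.\tag{7}$$
Indeed, if all the minimizing sets exist, (6) makes them feasible for the original instance. Otherwise the left side is at least $\omega h\ge z$.

The function $c_a$ depends on each argument only through at most $D$ numbers in $[0,h]$. Its domain thus splits into at most $K^2$ product sets on which it is constant. By (5), its mean over all pairs exceeds its mean over the copies of $a$ by at most $K^2\omega h/\sqrt q$. On a copy, $c_a$ is at most the size of the set carried there. Averaging (7) over uniform sequences gives
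$$z\le\frac{\mathrm{cost}(B')}{q^3}+\frac{\omega^2hK^2}{\sqrt q}\le\frac{\mathrm{cost}(B')}{q^3}+\eta z.\qquad\square$$

*Proof of Theorem 2.* Apply Proposition 1 with a parameter $\varepsilon'$, and then Propositions 2 and 3. By Lemma 5, it is NP-hard to distinguish two ranges of optimal values whose ratio is
$$\frac{(1-\eta)^3(1-\varepsilon')^3LQ}{Q+3\eta h}.$$
Choose $\varepsilon'$ first, which determines $Q$ and $h$, and then choose $\eta$. If both are small enough, the ratio exceeds $L-\varepsilon$. □

One might hope to avoid this hardness by fixing only those paths that affect the lower bound. Appendix A adds commodities and costs to the hard instances so that a discretization is tight exactly if it fixes all listed paths. Since $L$ is arbitrary, we obtain the following.

**Corollary 1.** *Given the Unique Games Theorem, it is NP-hard to approximate the minimum number of time points in a tight discretization of an SND-RR instance within any constant. This holds on acyclic networks with unit transit times, even if an optimal solution of the instance is supplied.*

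## 6 Paths of Unbounded Length

In the Min-Rep problem, we are given disjoint nonempty collections of two-element subsets of $[n]$. We seek a smallest *cover*, which is a set $X\subseteq[n]$ that contains a pair from every collection. For every fixed $0<\varepsilon<1$, this problem has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ (Kortsarz 2001).

**Theorem 3.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ and fix $0<\varepsilon<1$. If the listed paths may have any length and may revisit arcs, optimal refinement has no polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation on inputs of length $N$. This holds with unit weights, unit transit times, and a polynomial horizon, on networks of directed triangles that share a hub.*

*Proof.* Given a Min-Rep instance with optimal value $z\ge1$, create a directed triangle through the hub for each $i\in[n]$. The *segment* of a pair $\{i,j\}$ makes one lap around triangle $i$ and one around triangle $j$, and does so $2n$ times. It has $12n$ arcs.

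For each collection, concatenate the segments of its pairs into a walk. Let $r$ be the length of the longest walk and put $H=2r$. Give every walk the release time $r$ and the bound $\ell=r+7n$. Each walk is then too long. We show that
$$nz\le\mathrm{OPT}\le27nz.\tag{8}$$
Throughout, let $t_m=\lfloor s_{m-1}\rfloor_{a_m}$ denote the relaxed dispatch times of a walk.

For the upper bound, let $X$ be an optimal cover. Select all of $[r,\ell]$ on the triangles in $X$, and $\{r,\ell\}$ on the other arcs. This uses at most $21nz+6n$ points. The times $t_m$ never fall below $r$. On the segment of a covered pair, they rise by one per arc until they reach $\ell$. They then stay at $\ell$ for the rest of the walk, so the walk is fixed.

For the lower bound, let $\mathcal T$ fix all walks. Divide $[r+1,\ell]$ into $n$ blocks of seven consecutive times. For a given block, let $X$ be the set of triangles that have a time point in it. We claim that $X$ is a cover.

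Along any walk, $t_m$ starts at or below $r$, ends at or above $\ell$, and rises by at most one per arc. Consider the first index at which it reaches the top of the block, and the last earlier index at which it lies below the block. After the latter and up to the former, there are at least seven consecutive arcs with $t_m$ in the block. They touch at least three consecutive laps. Two consecutive laps among these lie in the same segment, so $X$ contains the pair of that segment. This proves the claim. Every block thus contains at least $z$ points, which gives (8).

The input length $N$ is polynomial in $n$. An approximation as in the theorem would therefore approximate Min-Rep within $27\cdot2^{\log^{1-\varepsilon}N}$, which is at most $2^{\log^{1-\varepsilon/2}n}$ for large $n$. □

## 7 Conclusions and Future Work

The number of arcs in the too-long paths determines how well a minimum arc-based discretization can be approximated. The factor $L$ is attainable. Given the Unique Games Theorem and P ≠ NP, no smaller constant is attainable for any fixed $L\ge2$.

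These are worst-case results, and we have not tested Algorithm 1 computationally. The horizon in Theorem 2 comes from Ramsey's theorem and is enormous. It remains open whether the threshold is still exactly $L$ when the horizon is polynomial in $L$. It is also open whether Theorem 3 extends to acyclic networks. Finally, Lemma 3 finds an unfixed path among exponentially many without a pseudo-polynomial expansion, so it may be useful for generating constraints in exact refinement methods.

## A Tight Discretizations

**Proposition 4.** *For $L\ge2$, each instance built in Proposition 3 can be extended in polynomial time to an SND-RR instance with a known optimal solution, such that a discretization is tight exactly if it fixes all listed paths. The network remains acyclic and has unit transit times.*

*Proof.* Let there be $n$ paths, and recall that $H=h+L$. Give each existing arc capacity one, vehicle cost one, and no flow costs.

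For the $j$-th path $(r;a_1,\dots,a_L;\ell)$, create commodities $k_0,\dots,k_L$. The *main route* of $k_0$ is $a_1$, that of $k_L$ is $a_L$, and that of any other $k_m$ is $a_m,a_{m+1}$. All release times are $0$, except that $k_0$ is released at $r$. All deadlines are $H$, except that $k_L$ has deadline $\ell$. The quantities alternate between $3^{-j}$ and $1-3^{-j}$. We call $k_{m-1}$ and $k_m$ *partners* on $a_m$. Together they fill one vehicle.

The only alternative route for a commodity is a private two-arc bypass with no vehicle costs. Its flow cost is the commodity's quantity times the number of arcs in its main route, plus
$$\eta=\frac{3^{-n}}{2n(L+1)}.$$
Every bypass meets its deadline, since $r+2\le H$ and $\ell\ge2$.

*Claim.* In the relaxation, the commodities of a path can all use their main routes with all partners consolidated if and only if $\mathcal T$ does not fix the path.

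Suppose they do so in intervals $I_1,\dots,I_L$. Then $\max I_1\ge r=s_0$. If $\max I_m\ge s_{m-1}$, then $\min I_m+1\ge s_m$, and so $\max I_{m+1}\ge s_m$ for $m<L$. The dispatch window of $k_L$ finally gives $s_L\le\min I_L+1\le\ell$.

Conversely, suppose $s_L\le\ell$, and let $I_m$ be the interval containing $s_{m-1}$. The transfer conditions hold because $\min I_m+1=s_m$. For $m\ge1$ we have $1\le s_m\le r+m$. So $s_{m-1}$ lies in the dispatch windows of both partners on $a_m$, except possibly that of $k_L$. This last window contains $\min I_L=s_L-1$. The claim follows.

Up to a constant, the cost of a solution is $\eta$ times the number of bypassed commodities, plus the unused vehicle capacity on the main arcs. Bypassing all commodities gives the value $3^{-n}/2$.

Suppose some dispatch contains a commodity without its partner. Its load is then an integer plus $\sum_jb_j3^{-j}$, for a nonzero vector $b\in\{-1,0,1\}^n$. This sum is a nonzero multiple of $3^{-n}$ with absolute value below $1/2$. At least $3^{-n}$ units of capacity are therefore unused.

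A solution that is cheaper than bypassing everything must thus use some main route and keep all partners together. It then sends all commodities of some path along their main routes. In SND-RR this is impossible, because the path is too long. So bypassing everything is optimal. In the relaxation, the claim shows that it is possible exactly if some path is unfixed. In that case, using the main routes for this path alone saves $(L+1)\eta$. □

## B Unique Games of Bounded Degree

*Proof of Lemma 5.* We use the standard expander replacement (see Moshkovitz and Raz 2010). There is a $D$, depending only on $\zeta$, such that for every $n$ we can efficiently build a $D$-regular bipartite multigraph on $n+n$ vertices with second singular value at most $\zeta D/3$ (see Hoory et al. 2006).

Replace each vertex of degree $n$ on one side of a game by $n$ copies. Use this multigraph to attach each of its $n$ edges to $D$ copies, keeping the other endpoint and the permutation. Giving every copy the label of its original shows that the value does not decrease.

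Conversely, take a labeling of the new game and consider one original vertex. Let $e_i$ be the fraction of its edges that require label $i$, and $c_i$ the fraction of its copies labeled $i$. By the expander mixing lemma, the satisfied fraction of its new edges is at most
$$\sum_i\Big(e_ic_i+\frac\zeta3\sqrt{e_ic_i}\Big)\le\max_ie_i+\frac\zeta3.$$
So the value increases by at most $\zeta/3$.

Start from the Unique Games Theorem with parameter $\zeta/(3D^2)$. Apply the replacement first to $V$ and then to $U$. The degrees become $D^2$ on $V$ and $D$ on $U$. In the no case, the value is at most $\zeta$. In the yes case, at most a fraction $\zeta/(3D^2)$ of the edges is unsatisfied. These edges touch at most a fraction $\zeta/3$ of $V$. □
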